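# A Note on the Number of Observations in an Ellipsoid and Penalized Likelihood for Normal Mixtures

Claude

*Autonomous unpublished manuscript*

Alexandrovich repaired Chen and Tan's consistency proof for the penalized maximum likelihood estimator of a Gaussian mixture by means of an almost sure bound on the number of observations in an ellipsoid. He deduced this bound from Alexander's law of the iterated logarithm for VC classes. This note gives a short direct proof, with the same hypotheses and constants. It uses no VC theory, symmetrization, entropy estimate or concentration inequality for suprema.

Keywords: *Gaussian mixtures, penalized likelihood, law of the iterated logarithm, bracketing, Carathéodory's theorem*

## 1 Introduction

The likelihood of a Gaussian mixture becomes arbitrarily large when one component collapses onto a data point. A penalty on nearly singular covariance matrices prevents this, provided it outweighs the gain from all the observations that a collapsing component can capture. A consistency proof therefore has to count these observations.

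For univariate mixtures the count is due to Chen, Tan and Zhang [7], and Chen [5] later simplified their consistency proof. Chen and Tan [6] considered the multivariate case. Alexandrovich [3] found a gap in their counting lemma and closed it with a new bound, his Corollary 3, which is the main result of his paper. His derivation takes few lines because the difficulty lies in a theorem of Alexander [2].

The present note proves that bound from elementary facts. Section 2 states it and describes the known proofs. Section 3 contains the new proof. The idea is to enclose every ellipsoid in one of finitely many thin brackets. Inside a bracket one meets the original problem again, with another distribution and fewer observations. This shows that the best constant in an exponential inequality is at most a fixed multiple of its own square root.

## 2 Outline of Alexandrovich's argument

Let $Y_1,Y_2,\dots$ be i.i.d. in $\mathbb R^d$ with distribution $P$. For $\mu\in\mathbb R^d$ and a symmetric positive definite (s.p.d.) matrix $\Sigma$ with determinant $|\Sigma|$, the quantity to be controlled is

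$$H_n(\mu,\Sigma):=\#\{i\le n:\ (Y_i-\mu)^{\mathsf T}\Sigma^{-1}(Y_i-\mu)\le(\log|\Sigma|)^2\}.$$

Suppose that $P$ has a Lebesgue density bounded by $M$. The result of [3] is that almost surely, from some index on and for all $(\mu,\Sigma)$ at once,

$$H_n(\mu,\Sigma)\le \frac34\sqrt{n\log\log n}+\frac{nM\pi^{d/2}}{\Gamma(\frac d2+1)}\,|\Sigma|^{1/2}\,\big|\log|\Sigma|\big|^d. \tag{1}$$

The last factor is printed in [3] as $(\log|\Sigma|)^d$. It comes from a volume, and for odd $d$ the absolute value is needed.

The proof in [3] combines the VC dimension of ellipsoids, computed by Akama and Irie [1], with Alexander's uniform law of the iterated logarithm. There is little room to spare in (1). For the uniform distribution on a ball, the scalar law of the iterated logarithm, applied to a concentric ball of half the volume, excludes every constant below $1/\sqrt2\approx0.707$ in place of $3/4$. The usual VC union bound gives only the order $\sqrt{n\log n}$.

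Textbook methods now offer a shorter route than [2]. Sauer's lemma, Dudley's covering bound, symmetrization and chaining show that the largest deviation of the counts has mean $O(\sqrt n)$. The bounded differences inequality then gives its tail; see Devroye and Lugosi [9, Chapters 2–4]. A blocking argument finishes the proof. Of these steps, only the blocking is kept below.

## 3 Approach based on a self-bounding inequality

In this section $P$ is an arbitrary Borel probability measure on $\mathbb R^d$, unless stated otherwise. Let $\mathcal E_d$ be the class of ellipsoids $\{y:(y-\mu)^{\mathsf T}T(y-\mu)\le1\}$ with $\mu\in\mathbb R^d$ and $T$ s.p.d. For Borel sets $C$ and $n\ge0$ put

$$S_n(C):=\sum_{i=1}^n\big(1_C(Y_i)-P(C)\big),\qquad Z_n:=\sup_{C\in\mathcal E_d}|S_n(C)|.$$

The indicator of an ellipsoid is a pointwise limit of indicators of slightly larger ellipsoids with rational parameters. Hence the supremum may be taken over this countable family, and it is measurable.

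Three classical facts are used.

* **Minkowski–Carathéodory** [13, Chapters 7 and 8]. Let $G$ be a cone in a $D$-dimensional real vector space, defined by finitely many constraints $\ell_i\ge0$ with $\ell_i$ linear, and containing no line. Then every nonzero element of $G$ is a sum of at most $D$ nonzero elements of $G$, at each of which $D-1$ linearly independent $\ell_i$ vanish.
* **Hoeffding's lemma** [10]. If $\xi$ is centered and takes values in an interval of length one, then $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/8}$ for all real $\lambda$.
* **Doob's inequality.** A nonnegative submartingale $(U_k)$ satisfies $\mathbb P(\max_{k\le n}U_k\ge u)\le\mathbb EU_n/u$ for $u>0$.

**Definition 1.** An *$\varepsilon$-bracket* for $P$ is a pair of Borel sets $A\subset B$ with $P(B\setminus A)\le\varepsilon$. It *covers* a set $C$ if $A\subset C\subset B$.

The first step is known in substance. It is a crude form of the container lemma for half-spaces of Braverman, Kol, Moran and Saxena [4, Theorem 2.6]. The proof follows their use of Carathéodory's theorem, with Clarkson's sampling argument [8] in place of the $\varepsilon$-net theorem.

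**Lemma 1.** *For every $\varepsilon\in(0,1)$ there is an integer $L=L(d,\varepsilon)$ such that, for every $P$, at most $L$ $\varepsilon$-brackets suffice to cover all members of $\mathcal E_d$.*

*Proof.* Let $v(y)\in\mathbb R^D$ be the vector of all monomials in $y$ of degree at most two. They are linearly independent functions, so we can fix points $X_1,\dots,X_D$ such that $v(X_1),\dots,v(X_D)$ is a basis of $\mathbb R^D$. Choose $m>D^2$ so large that $L:=(2m)^{D^2}$ satisfies $L(1-\varepsilon)^{m-D^2}<1$, and draw $X_{D+1},\dots,X_m$ independently from $P$.

Call the polynomials

$$g(y)=\pm\det\big(v(y),v(X_{i_1}),\dots,v(X_{i_{D-1}})\big),\qquad 1\le i_1<\dots<i_{D-1}\le m,$$

*basic*. To each $D$-tuple $(g_1,\dots,g_D)$ of basic polynomials attach the sets

$$A:=\{\max_kg_k\le0\},\qquad R:=\{\min_kg_k<0<\max_kg_k\},\qquad B:=A\cup R.$$

There are at most $L$ choices of signs and indices for such a tuple, and each choice leaves at least $m-D^2$ of the random points unused. Conditioning on the points used shows that the event "$P(R)>\varepsilon$ and $R$ contains no $X_i$" has probability at most $(1-\varepsilon)^{m-D^2}$. By the choice of $m$, there is a realization in which none of these events occurs. Fix it, and keep the pairs $(A,B)$ whose set $R$ contains no $X_i$. They are $\varepsilon$-brackets.

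Now write a given ellipsoid as $C=\{q\le0\}$ with $q$ of degree two, and choose $s_i\in\{-1,1\}$ with $s_iq(X_i)\ge0$. The cone

$$G:=\{g:\ \deg g\le2,\ \ s_ig(X_i)\ge0\text{ for all }i\le m\}$$

contains $q$. It contains no line, by the choice of $X_1,\dots,X_D$. The solutions of $D-1$ linearly independent equations $g(X_i)=0$ are exactly the multiples of the corresponding determinant. So the Minkowski–Carathéodory theorem gives

$$q=\alpha_1g_1+\dots+\alpha_Dg_D,\qquad \alpha_k>0,\quad g_k\in G\text{ basic},$$

where terms are split if there are fewer than $D$. Since all $g_k$ lie in $G$, the set $R$ of this tuple contains no $X_i$, and its pair $(A,B)$ was kept. Clearly $A\subset C$. At a point of $C\setminus A$ some $g_k$ is positive while $q\le0$, so another $g_k$ is negative. Thus $C\subset B$. □

The size of $L$ plays no role in what follows. What matters is that $L$ does not depend on $P$, because we shall pass to the conditional distribution inside a bracket. Conditioning of this kind goes back to the work of Kiefer and Wolfowitz [12] and Kiefer [11] on multivariate distribution functions. Estimating a best constant in terms of itself is a familiar device from analysis.

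**Theorem 2.** *For every $a>1/8$ there is a constant $\kappa=\kappa(d,a)$ such that*

$$\mathbb Ee^{\lambda Z_n}\le\kappa\,e^{a\lambda^2n}\qquad\text{for all }P,\ n\ge0\text{ and }\lambda\ge0. \tag{2}$$

*Proof.* Choose $\varepsilon\in(0,1)$ such that

$$e^{\lambda^2/8}+\varepsilon e^\lambda\big(e^{2a\lambda^2}-1\big)\le e^{a\lambda^2}\qquad\text{for }0\le\lambda\le8. \tag{3}$$

This is possible because $e^{a\lambda^2}-e^{\lambda^2/8}\ge(a-\frac18)\lambda^2$, whereas $e^\lambda(e^{2a\lambda^2}-1)$ is at most a constant times $\lambda^2$ on $[0,8]$. Take $L$ from Lemma 1.

Fix an integer $n_1\ge1$, and let $\kappa$ be the smallest constant for which (2) holds for all $P$, all $\lambda\ge0$ and all $n\le n_1$. Since $Z_n\le n$, inequality (2) holds with constant $1$ when $\lambda\ge8$, and $1\le\kappa\le e^{8n_1}$. We show that

$$\kappa\le4L\sqrt\kappa. \tag{4}$$

Then $\kappa\le16L^2$ for every $n_1$, which proves the theorem.

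Fix $P$, $n\le n_1$ and $\lambda\in[0,8]$. Let $(A,B)$ be one of the brackets from Lemma 1, and put

$$R:=B\setminus A,\qquad N:=\#\{i\le n:Y_i\in R\},\qquad Q:=P(\,\cdot\mid R),$$

with $Q:=P$ if $P(R)=0$. If the bracket covers $C$, then

$$1_C=(1-Q(C))\,1_A+Q(C)\,1_B+1_R\,\big(1_C-Q(C)\big),$$

and the last term has mean zero under $P$. Centering and summing over the sample gives

$$|S_n(C)|\le\max\{|S_n(A)|,|S_n(B)|\}+W,\qquad W:=\sup_{E\in\mathcal E_d}\Big|\sum_{i\le n:\,Y_i\in R}\big(1_E(Y_i)-Q(E)\big)\Big|. \tag{5}$$

Let $\mathcal G$ be the $\sigma$-field that records, for each $i\le n$, whether $Y_i$ lies in $A$, in $R$ or outside $B$. It determines $S_n(A)$, $S_n(B)$ and $N$. Given $\mathcal G$, the $N\le n_1$ observations in $R$ are i.i.d. with law $Q$, so $W$ is distributed as $Z_N$ for a sample from $Q$. The Cauchy–Schwarz inequality and the definition of $\kappa$ yield

$$\mathbb E\big[e^{\lambda W}\mid\mathcal G\big]\le\mathbb E\big[e^{2\lambda W}\mid\mathcal G\big]^{1/2}\le\sqrt\kappa\;e^{2a\lambda^2N}.$$

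Let $F\in\{A,B\}$, fix a sign, and put $\xi:=\pm(1_F(Y_1)-P(F))$. Then

$$\begin{aligned}
\mathbb Ee^{\lambda(\pm S_n(F)+W)}
&\le\sqrt\kappa\;\mathbb Ee^{\pm\lambda S_n(F)+2a\lambda^2N}\\
&=\sqrt\kappa\,\Big(\mathbb Ee^{\lambda\xi}+\big(e^{2a\lambda^2}-1\big)\,\mathbb E\big[e^{\lambda\xi}1_R(Y_1)\big]\Big)^n\\
&\le\sqrt\kappa\;e^{a\lambda^2n}.
\end{aligned}$$

The equality holds by independence. The last step uses Hoeffding's lemma, $\xi\le1$, $P(R)\le\varepsilon$ and (3).

By (5), $e^{\lambda Z_n}$ is at most the sum of the variables $e^{\lambda(\pm S_n(F)+W)}$ over all brackets, both choices of $F$ and both signs. Hence $\mathbb Ee^{\lambda Z_n}\le4L\sqrt\kappa\,e^{a\lambda^2n}$. This also holds for $\lambda>8$, since $4L\sqrt\kappa\ge1$. The minimality of $\kappa$ now gives (4). □

The usual blocking argument turns this into Corollary 2 and Remark 1 of [3], in two-sided form.

**Corollary 3.** *Let $P$ be arbitrary and $c>1/\sqrt2$. Almost surely there is an $n_0$ such that*

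$$\Big|\sum_{i=1}^n1_C(Y_i)-nP(C)\Big|\le c\sqrt{n\log\log n}\qquad\text{for all }n\ge n_0\text{ and all }C\in\mathcal E_d.$$

*Proof.* Choose $a>1/8$ and $r>1$ with $p:=c^2/(4ar)>1$. As a countable supremum of absolute values of martingales, $(Z_n)$ is a submartingale. So is $(e^{\lambda Z_n})$ for $\lambda\ge0$. For $x,t>0$, Doob's inequality and Theorem 2 with $\lambda=t/(2ax)$ give

$$\mathbb P\Big(\max_{n\le x}Z_n\ge t\Big)\le\kappa\,e^{a\lambda^2x-\lambda t}=\kappa\,e^{-t^2/(4ax)}.$$

For large $j$ take $x=r^{j+1}$ and $t=t_j:=c\sqrt{r^j\log\log r^j}$. The right side equals $\kappa(j\log r)^{-p}$, which is summable in $j$. By the Borel–Cantelli lemma, almost surely, for all large $j$ and all $n\in[r^j,r^{j+1}]$ we have $Z_n<t_j\le c\sqrt{n\log\log n}$. □

The main result of [3] follows.

**Corollary 4.** *Let $P$ have a Lebesgue density bounded by $M$. Almost surely there is an $n_0$ such that (1) holds for all $n\ge n_0$, all $\mu\in\mathbb R^d$ and all s.p.d. matrices $\Sigma$.*

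*Proof.* Corollary 3 with $c=3/4$ shows that almost surely, for $n\ge n_0$, every ellipsoid $C$ contains at most $\frac34\sqrt{n\log\log n}+nM\operatorname{vol}(C)$ of the first $n$ observations. If $|\Sigma|\ne1$, the region defining $H_n(\mu,\Sigma)$ is an ellipsoid, namely the image of the unit ball under $z\mapsto\mu+\big|\log|\Sigma|\big|\,\Sigma^{1/2}z$. Its volume is

$$\frac{\pi^{d/2}}{\Gamma(\frac d2+1)}\,|\Sigma|^{1/2}\,\big|\log|\Sigma|\big|^d,$$

which gives (1). If $|\Sigma|=1$, the region is $\{\mu\}$. It lies in ellipsoids of arbitrarily small volume, so (1) holds in this case too. □

**Remark 1.** Although (1) does not need it, the exact limit that [3] takes from Alexander's theorem for the class $\mathcal E_d$ also follows:

$$\limsup_{n\to\infty}\frac{Z_n}{\sqrt{2n\log\log n}}=\sigma:=\sup_{C\in\mathcal E_d}\sqrt{P(C)(1-P(C))}\qquad\text{a.s.}$$

Khinchin's law for a fixed set $F$ states that $\limsup_n|S_n(F)|/\sqrt{2n\log\log n}=\sqrt{P(F)(1-P(F))}$ a.s. This gives the lower bound. For the upper bound, apply (5) to finitely many $\varepsilon$-brackets that cover $\mathcal E_d$, discarding those that cover no ellipsoid. Each endpoint $F$ then has $P(F)(1-P(F))\le\sigma^2+\varepsilon$. If $P(R)=0$, then $W=0$ a.s. Otherwise the successive observations in $R$ form an i.i.d. sequence with law $Q$, and $N/n\to P(R)\le\varepsilon$ a.s. By Corollary 3, eventually $W\le\sqrt{2N\log\log N}$. So the upper limit is at most $\sqrt{\sigma^2+\varepsilon}+\sqrt\varepsilon$. Let $\varepsilon\to0$ along a sequence.

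## 4 Conclusion

Corollary 4 is Alexandrovich's bound for every dimension and every bounded density, with unchanged constants. It therefore enters the consistency proof of Chen and Tan [6] exactly as described in [3], under the same condition on the penalty $\tilde p_n$ of a single component:

$$\tilde p_n(\Sigma)\le\tfrac34\sqrt{n\log\log n}\,\log|\Sigma|\qquad\text{for }|\Sigma|<c_0n^{-2d},$$

where $c_0>0$ is a constant.

The simplification comes from inequality (4). A chaining proof builds approximations at all scales, estimates their number and sums the errors. Here one scale is enough, with no growth estimate for the number of brackets, because the constant $\kappa$ already accounts for the finer scales. The same inequality gives every exponent $a>1/8$, so no separate concentration step is needed to reach the constant $3/4$.

The argument does not reprove Alexander's theorem for arbitrary VC classes, where the analogue of Lemma 1 can fail [4]. The bound (1) requires only ellipsoids, and for these the whole statement is recovered in Remark 1.
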